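# Monotone DAG Faithfulness: A Short Proof of Incompatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Chickering and Meek (Technical Report MSR-TR-2003-16; 2003) show that *monotone DAG faithfulness (MDF)*, an assumption introduced to make Bayesian-network learning efficient, conflicts with ordinary faithfulness. If a directed acyclic graph (DAG) has a chain, then no distribution that is Markov and faithful to it satisfies MDF. Their proof analyzes paths relative to a minimal separating set, with separate arguments for two definitions of an active path. We prove the same theorem directly, for both definitions at once. The parents of the later endpoint of any chain, in a topological order, supply an explicit violation of MDF. The argument also removes the faithfulness hypothesis from the intermediate theorem on which the original proof rests.

## 1 Introduction

Algorithms that learn a Bayesian network from independence tests may need exponentially many of them. Cheng, Greiner, Kelly, Bell and Liu (2002) proposed an algorithm that makes $O(n^4)$ mutual-information queries on $n$ variables. Its guarantee assumes monotone DAG faithfulness: a change of conditioning set that blocks no active path between two variables cannot lower their mutual information. Chickering and Meek (2003) (hereafter CM) proved that this assumption fails for every distribution that is Markov and faithful to a DAG with a chain. A chain is a two-edge path that has non-adjacent endpoints and no collider.[1]

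CM first show that the two endpoints are d-separated by the union of their parents, and they shrink this union to a minimal separating set. They then use the separation to prove an inclusion between two sets of active paths. This takes two propositions and two lemmas, one for simple paths and a longer one for paths that may repeat variables. Finally, the chain rule for information turns the inclusion into a contradiction with minimality.

We keep CM's use of the chain rule, along with their idea of applying MDF to one endpoint and one member of a separating set. What we change is the graphical argument. We condition only on parents of whichever endpoint comes later in a topological order. The relevant active paths cannot reach that endpoint, so the inclusion is immediate for both kinds of path. Minimality is not needed, because the chain itself supplies the required dependence.

Section 2 collects the definitions. Section 3 gives a three-variable example and then proves the theorem. Section 4 compares the two proofs. The appendix proves our one lemma, which is elementary, and a stronger form of CM's intermediate theorem.

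[1] A journal version appeared as Chickering and Meek (2006). We have not had access to its text, so our numbering and comparisons refer to the report. We know of no other proof of the theorem.

## 2 Background

We use the definitions of CM. The vertices of a DAG $\mathcal G$ are random variables with joint distribution $p$. Bold letters denote sets of variables, and we drop the braces around singletons. We write $\mathbf{Pa}_Y$ for the parents of $Y$, and $Ind_p(\mathbf X;\mathbf Y|\mathbf S)$ when $\mathbf X$ and $\mathbf Y$ are independent given $\mathbf S$. The three arguments of such an expression are disjoint, and an empty conditioning set is omitted.

Throughout, $\prec$ is a fixed *topological order* of $\mathcal G$, that is, a total order in which parents precede their children.

### 2.1 Active Paths and d-Separation

A *path* is a sequence of variables in which consecutive variables are adjacent. It is *simple* if no variable repeats. An interior occurrence of a variable is a *collider* if the path edges on both sides point into it. Every other occurrence, including each endpoint, is a *non-collider*.

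**Definition 1 (Active Path)** *A path is* active given $\mathbf S$ *if no non-collider belongs to $\mathbf S$, and every collider belongs to $\mathbf S$ or has a descendant in $\mathbf S$.*

CM consider two conventions. The *simple* one admits only simple paths, and the *compound* one admits all paths. We write $Active_{\mathcal G}(X;Y|\mathbf S)$ for the set of admitted paths between $X$ and $Y$ that are active given $\mathbf S$. Everything below holds word for word under either convention.

We say that $\mathbf X$ and $\mathbf Y$ are *d-separated* given $\mathbf S$, written $Dsep_{\mathcal G}(\mathbf X;\mathbf Y|\mathbf S)$, if no simple path from $\mathbf X$ to $\mathbf Y$ is active given $\mathbf S$.

### 2.2 Faithfulness

**Definition 2 (Markov, Faithful and Perfect Distributions)** *A distribution $p$ is* Markov *to $\mathcal G$ if every d-separation in $\mathcal G$ is an independence in $p$. It is* faithful *to $\mathcal G$ if every independence in $p$ is a d-separation in $\mathcal G$. It is* perfect *if it is both.*

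The sets of Markov and perfect distributions are denoted $\mathbf{Markov}(\mathcal G)$ and $\mathbf{Perfect}(\mathcal G)$.

### 2.3 Information and Monotone DAG Faithfulness

Conditional mutual information is

$$Inf_p(\mathbf X;\mathbf Y|\mathbf S)=\sum_{\mathbf x,\mathbf y,\mathbf s}p(\mathbf x,\mathbf y,\mathbf s)\log\frac{p(\mathbf x,\mathbf y|\mathbf s)}{p(\mathbf x|\mathbf s)\,p(\mathbf y|\mathbf s)}.$$

As is implicit in CM, these quantities are taken to be finite. We need two textbook facts (Cover and Thomas, 1991, Chapter 2).

**Fact 1** *$Inf_p(X;Y|\mathbf S)\ge 0$, with equality exactly when $Ind_p(X;Y|\mathbf S)$.*

**Fact 2 (Chain Rule)** *The two expansions of $Inf_p(X;Y\cup Z|\mathbf W)$ agree:*

$$Inf_p(X;Y|\mathbf W\cup Z)+Inf_p(X;Z|\mathbf W)=Inf_p(X;Y|\mathbf W)+Inf_p(X;Z|\mathbf W\cup Y).\tag{1}$$

**Definition 3 (Monotone DAG Faithfulness)** *A distribution $p$ belongs to $\mathbf{MDF}(\mathcal G)$ if, for all variables $A,B$ and conditioning sets $\mathbf S,\mathbf S'$,*

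$$Active_{\mathcal G}(A;B|\mathbf S)\subseteq Active_{\mathcal G}(A;B|\mathbf S')\ \Rightarrow\ Inf_p(A;B|\mathbf S)\le Inf_p(A;B|\mathbf S').$$

## 3 Every Chain Yields a Violation of MDF

Section 3.1 exhibits the conflict in the smallest case. Section 3.2 shows that one choice of conditioning set carries it over to any DAG with a chain.

### 3.1 A Three-Variable Example

Let $p$ be perfect with respect to $X\to Z\to Y$. No path between $X$ and $Z$ that is active given the empty set visits $Y$, because $Y$ would be a collider on it. Conditioning on $Y$ therefore blocks none of these paths, and MDF demands that $Inf_p(X;Z)\le Inf_p(X;Z|Y)$.

However, $Inf_p(X;Y|Z)=0$ and $Inf_p(X;Y)>0$, so Equation (1) gives $Inf_p(X;Z)>Inf_p(X;Z|Y)$. This is the familiar calculation behind the data-processing inequality (Cover and Thomas, 1991, Section 2.8).

### 3.2 Incompatibility of MDF and Faithfulness

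CM derive their main result from the following statement, which they prove for perfect distributions. For us it is a by-product, and we do not use it to prove Theorem 2. The appendix shows that it needs only the Markov property.

**Theorem 1** *Under either convention for active paths, every $p\in\mathbf{MDF}(\mathcal G)\cap\mathbf{Markov}(\mathcal G)$ satisfies*

$$Dsep_{\mathcal G}(X;Y|\mathbf V)\Rightarrow Ind_p(X;Y).$$

The main result concerns the following configuration.

**Definition 4 (Chain)** *A* chain *is a path $X\to Z\to Y$, $X\leftarrow Z\to Y$ or $X\leftarrow Z\leftarrow Y$ in which $X$ and $Y$ are distinct and non-adjacent.*

Our only lemma is a weak form of the standard fact that an active path stays among the ancestors of its endpoints and its conditioning set (see, for example, Richardson and Spirtes, 2002). The proof, given in the appendix, consists of looking at the latest variable on the path.

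**Lemma 1** *Let $\pi$ be active given $\mathbf S$. No variable on $\pi$ is later than both endpoints of $\pi$ and all members of $\mathbf S$.*

We can now prove the main theorem.

**Theorem 2 (Chickering and Meek, 2003)** *If $\mathcal G$ has a chain, then $\mathbf{Perfect}(\mathcal G)\cap\mathbf{MDF}(\mathcal G)=\emptyset$ under either convention for active paths.*

**Proof:** Suppose $p$ lies in both sets. Let $(X,Z,Y)$ be a chain, labeled so that $X\prec Y$. Because $Z$ is a parent of $X$ or of $Y$, we have $Z\prec Y$, and hence $Z\to Y$. Put $\mathbf W=\mathbf{Pa}_Y\setminus Z$. This set contains none of $X$, $Z$ and $Y$. Each of the three assumptions on $p$ now gives one relation.

(a) *Markov.* Suppose a path from $X$ to $Y$ were active given $\mathbf{Pa}_Y$. By Lemma 1, its next-to-last variable $U$ precedes $Y$, so its last edge is $U\to Y$. Then $U$ is a non-collider in $\mathbf{Pa}_Y$, which is impossible. Thus $\mathbf{Pa}_Y=\mathbf W\cup Z$ d-separates $X$ and $Y$, and

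$$Inf_p(X;Y|\mathbf W\cup Z)=0.$$

(b) *Faithfulness.* The chain is itself active given $\mathbf W$, so

$$Inf_p(X;Y|\mathbf W)>0.$$

(c) *MDF.* The variable $Y$ is later than $X$, $Z$ and all of $\mathbf W$. By Lemma 1, a path between $X$ and $Z$ that is active given $\mathbf W$ avoids $Y$, so it remains active given $\mathbf W\cup Y$. Hence

$$Inf_p(X;Z|\mathbf W)\le Inf_p(X;Z|\mathbf W\cup Y).$$

Together, these relations make the left side of Equation (1) strictly smaller than the right side, a contradiction. ■

## 4 Discussion

The proof of Theorem 2 uses only the definitions, Lemma 1 and two textbook facts about information. Step (a) is the usual Markov condition for a variable given its parents (Pearl, 1988), and we proved it only for completeness.

The savings over CM lie in the other two steps. Step (b) replaces the minimal separating set and the passage through Theorem 1. Step (c) replaces their Propositions 2 and 3 and Lemmas 2 and 3. CM argue for the inclusion of active paths from a d-separation, which leads them to extract sub-paths and to track repeated variables. In fact the inclusion depends only on the order of the variables, which is why a single argument covers simple and compound paths.

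The proof also locates the failure. For every chain and every perfect distribution, MDF is violated at the pair $X,Z$ when $Y$ is added to the conditioning set $\mathbf{Pa}_Y\setminus Z$. The information drops by exactly $Inf_p(X;Y|\mathbf{Pa}_Y\setminus Z)$, although $Y$ lies on none of the previously active paths. A replacement for MDF would have to allow for this effect of variables off the paths. Chaudhuri and Richardson (2003) give an ordering of conditioning sets that takes such variables into account in singly connected Gaussian networks.

## References

[Chaudhuri and Richardson, 2003] Chaudhuri, S. and Richardson, T. (2003). Using the structure of d-connecting paths as a qualitative measure of the strength of dependence. In *Proceedings of the Nineteenth Conference on Uncertainty in Artificial Intelligence*, pages 116–123. arXiv:1212.2469.

[Cheng et al., 2002] Cheng, J., Greiner, R., Kelly, J., Bell, D., and Liu, W. (2002). Learning Bayesian networks from data: An information-theory based approach. *Artificial Intelligence*, 137:43–90.

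[Chickering and Meek, 2003] Chickering, D. M. and Meek, C. (2003). Monotone DAG faithfulness: A bad assumption. Technical Report MSR-TR-2003-16, Microsoft Research.

[Chickering and Meek, 2006] Chickering, D. M. and Meek, C. (2006). On the incompatibility of faithfulness and monotone DAG faithfulness. *Artificial Intelligence*, 170:653–666.

[Cover and Thomas, 1991] Cover, T. M. and Thomas, J. A. (1991). *Elements of Information Theory.* Wiley, New York.

[Pearl, 1988] Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference.* Morgan Kaufmann, San Mateo, CA.

[Richardson and Spirtes, 2002] Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *The Annals of Statistics*, 30(4):962–1030.

## Appendix: Proofs

We first prove Lemma 1, which completes the proof of Theorem 2.

**Lemma 1** *Let $\pi$ be active given $\mathbf S$. No variable on $\pi$ is later than both endpoints of $\pi$ and all members of $\mathbf S$.*

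**Proof:** Take an occurrence of the $\prec$-latest variable $M$ on $\pi$. If it is an endpoint, we are done. Otherwise its neighbors on both sides precede it, so it is a collider. Then $M$ or a descendant of $M$ lies in $\mathbf S$, and that member of $\mathbf S$ is at least as late as $M$. ■

Theorem 1 follows by repeating step (c) once for each parent.

**Theorem 1** *Under either convention for active paths, every $p\in\mathbf{MDF}(\mathcal G)\cap\mathbf{Markov}(\mathcal G)$ satisfies*

$$Dsep_{\mathcal G}(X;Y|\mathbf V)\Rightarrow Ind_p(X;Y).$$

**Proof:** The variables $X$ and $Y$ are non-adjacent, since an edge between them would be active given $\mathbf V$. By symmetry, assume $X\prec Y$.

Step (c) in the proof of Theorem 2 used only MDF and the fact that $Y$ is later than $X$, $Z$ and all of $\mathbf W$. It therefore applies to every $Z\in\mathbf{Pa}_Y$ and every $\mathbf W\subseteq\mathbf{Pa}_Y\setminus Z$. By Equation (1), its conclusion is equivalent to

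$$Inf_p(X;Y|\mathbf W)\le Inf_p(X;Y|\mathbf W\cup Z).$$

Starting from the empty set and adding the parents of $Y$ one at a time, we obtain

$$Inf_p(X;Y)\le Inf_p(X;Y|\mathbf{Pa}_Y).$$

The right side is zero by step (a), which used only the Markov property, $X\prec Y$ and $X\notin\mathbf{Pa}_Y$. Fact 1 now gives $Ind_p(X;Y)$. ■
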